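# Minimax rates for the sparse drift of high-dimensional Ornstein–Uhlenbeck processes with bounded entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the $d\times d$ drift matrix of an Ornstein–Uhlenbeck process from $N$ i.i.d. paths of length $T\ge1$. The matrix has at most $s$ non-zero entries, each in $[-1,1]$, and no further bound on its operator norm is assumed. Let $d$ be large, $2d\le s\le d^2$ and $N\gtrsim d\log d$, and let the initial values be subgaussian with a bounded second moment matrix. We show that the minimax rate of the squared Frobenius error, in probability, is
$$\frac{s}{NT}\sqrt{\frac{d\log(s/d)}{\log d}}.$$
For fixed $T$, this exceeds the rate known under a bounded operator norm by a factor $d^{1/2-o(1)}$. If $s\le d^{3/2}$, restricting to stable matrices does not change the rate.

## 1. Introduction

The drift matrix of a multivariate Ornstein–Uhlenbeck (OU) process describes a network of interactions between its coordinates. For longitudinal data consisting of $N$ independent paths, Nakakita (2025) proves that Lasso and Slope estimate an $s$-sparse drift $A$ with squared Frobenius error of order $s\log(ed^2/s)/N$, and gives a lower bound of the same order. Ergodicity is not required. The constants in the upper bounds, however, are controlled through $\exp(T\|A\|_{\rm op})$, so the two bounds match when the operator norm is bounded.

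For a network it is natural to bound the individual interactions instead. The simulations in that paper, for example, draw entries from $[-1,1]$ with no normalisation by $d$. An $s$-sparse matrix with such entries can have operator norm of order $\sqrt s$. We ask how much of the sparse rate survives on this class.

Our main contribution is the exact answer. Under the conditions in the abstract, the factor $\log(ed^2/s)$ is replaced by
$$\Lambda=\sqrt{d\log(s/d)/\log d}.$$
For instance, when $T=1$ and $s=2d$, the rate changes from $d\log d/N$ to $d^{3/2}/(N\sqrt{\log d})$. The lower bound applies to every estimator, and an explicit estimator that knows $s$ attains it.

Stability does not help when $s\le d^{3/2}$. When $s\ge d^{3/2}$ and $T\ge d\log d$, the rate over stable matrices is $d^2/(NT)$, the same as with no sparsity at all.

The lower bound comes from coordinates of very small variance, whose influence on other coordinates is hard to measure. With bounded entries, one coordinate cannot damp itself at a rate above $1$. An average of $\sqrt d$ coordinates can be damped at rate $\sqrt d$, but a very sparse row cannot depend on that average. We transfer the damping to a single coordinate along a ladder of groups whose sizes, for $s=2d$, are roughly
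$$1,\ d/2,\ 2,\ d/4,\ 4,\ \dots,\ \sqrt d.$$
The ladder has about $\log d$ rungs. They share the budget of $s$ entries, which puts the logarithm in the denominator of $\Lambda$.

Our technical contribution is the converse statement that no sparse matrix with bounded entries does better than this ladder (Proposition A.6). Near its vertices of high degree, such a matrix is approximately bipartite. We turn this into a resolvent estimate that needs neither normality nor stability.

### 1.1. Literature reviews

Sparse drift estimation from one long ergodic OU path is studied by Gaïffas and Matulewicz (2019), Ciołek et al. (2020) and Dexheimer and Strauch (2024). Dexheimer and Jeszka (2026) treat discrete observations. The minimax lower bounds of Gaïffas and Matulewicz (2019), Dexheimer and Strauch (2024) and Nakakita (2025) perturb a multiple of the identity by antisymmetric matrices. The covariance then stays isotropic, and the rate is that of sparse linear regression. To our knowledge, the rate under an entrywise bound has not been determined before.

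Strong mean reversion is known to make learning harder. Bento et al. (2011) quantify this for support recovery, producing the mean reversion with the diagonal of the drift. Tsiamis and Pappas (2021) construct hard discrete-time systems using degenerate noise. In our setting the diagonal is bounded and the noise is isotropic. Limits on the aggregate variance of a network in terms of its total edge weight are given by Siami and Motee (2014), whereas we need limits for individual coordinates.

In discrete time and without sparsity, Tu et al. (2024) show that $N\gtrsim d$ trajectories remove the need for stability. Zhou and Tu (2026) express the Frobenius error of least squares through the trace of the inverse covariance. Lemma A.1 is an entrywise statement in the same spirit. It uses corrections built from earlier batches of data, an idea found in online debiasing (Deshpande et al., 2023). Our resolvent estimate combines the conjugation method of Combes and Thomas (1973) with Carleman's regularised determinant (see Simon, 2005).

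### 1.2. Notation

For a matrix $M$, we write $M^{(i,j)}$ for its entries and $\|M\|_0$ for the number of non-zero ones. Further, $\|M\|_2$ is the Frobenius norm, $\|M\|_\infty$ the largest absolute entry and $\|M\|_{\rm op}$ the operator norm. The positive semidefinite order is $\preceq$.

The coordinate vectors are $e_j$. For an index set $J$, the diagonal projection onto those coordinates is $I_J$, and its range is $\mathbb R^J$. The non-increasing rearrangement of $(\gamma_j)$ is $(\gamma_j^\sharp)$.

The map $\mathcal T_s$ keeps $s$ entries of largest modulus and sets the others to zero, with ties broken in a fixed order. The $\ell^2$-norm of the $2s\wedge d^2$ largest entries of $M$ in modulus is $\|M\|_{(2s)}$.

The letter $c$ denotes a positive constant that may change from line to line. It is universal, except that it may depend on $K$ wherever Assumption 1 is in force.

### 1.3. Paper organization

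Section 2 defines the model and the estimators. Section 3 states the upper and lower bounds, and Section 4 lists open questions. The proofs are in Appendices A and B.

## 2. Problem setup

We continuously observe the solutions of
$$dx_i(t)=Ax_i(t)\,dt+dw_i(t),\qquad x_i(0)=\xi_i,\qquad t\in[0,T],\quad i=1,\dots,N.$$
The $w_i$ are independent $d$-dimensional standard Wiener processes. The $\xi_i$ are i.i.d. and independent of the $w_i$. Their law does not depend on $A$, and $\Sigma=\mathbb E[\xi_1\xi_1^\top]$ is finite.

Throughout, $T\ge1$ and $s$ is an integer with $2d\le s\le d^2$. We set
$$k=\frac sd,\qquad \ell=\frac{\log d}{\log k}\in[1,\log_2d],\qquad \Lambda=\sqrt{\frac d\ell}.$$
The parameter classes are
$$\mathcal A(s)=\{A\in\mathbb R^{d\times d}:\|A\|_0\le s,\ \|A\|_\infty\le1\}$$
and its subset $\mathcal A_-(s)$ of stable matrices, whose eigenvalues all have negative real parts.

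We first define a pilot estimator that ignores sparsity. Let $\bar b=\lceil\log_2N\rceil$. Take disjoint batches $\mathcal I_0,\dots,\mathcal I_{\bar b}$ of paths, with sizes
$$n_0=\Big\lfloor \frac N2\Big\rfloor,\qquad n_b=\Big\lfloor\frac N{4\bar b}+\frac N{8(\bar b-b+1)^2}\Big\rfloor\quad(1\le b\le\bar b).$$
These sizes sum to at most $N$. Put
$$\hat C_b=\frac1{n_bT}\sum_{i\in\mathcal I_b}\int_0^Tx_i(t)x_i(t)^\top dt,\qquad Y_b=\frac1{n_bT}\sum_{i\in\mathcal I_b}\int_0^Tdx_i(t)\,x_i(t)^\top.$$
Start from the maximum likelihood estimator of batch $0$, and take one scoring step on each later batch:
$$\check A_0=Y_0\hat C_0^{-1},\qquad \check A_b=\check A_{b-1}+(Y_b-\check A_{b-1}\hat C_b)\hat C_0^{-1},\qquad \check A=\check A_{\bar b}.$$

We next define the sparse estimator $\hat A$. If $\ell<16$, let $\hat A=\mathcal T_s(\check A)$. If $\ell\ge16$, let
$$\hat H=\{j:(\hat C_0^{-1})^{(j,j)}>30d^{3/8}\},\qquad \hat\Gamma=d^{-7/16}I_{\hat H^c},\qquad \tilde A=\mathcal T_s(\check AI_{\hat H^c}),$$
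$$\hat A=\mathcal T_s\Big((\check A\hat C_0+\tilde A\hat\Gamma)(\hat C_0+\hat\Gamma)^{-1}\Big).\tag{1}$$
The columns outside $\hat H$ are comparatively easy to estimate. A ridge step towards their estimate $\tilde A$ reduces the variance in the remaining columns. All estimators are set to zero if $\hat C_0$ is singular.

## 3. Theoretical results

### 3.1. Assumptions

The upper bounds use the same condition on the initial values as Nakakita (2025). The lower bounds do not need it.

**Assumption 1.** For some $K\ge1$ and all $v\in\mathbb R^d$, the subgaussian norm satisfies $\|\langle\xi_1,v\rangle\|_{\psi_2}\le K\|\langle\xi_1,v\rangle\|_{L^2}$.

### 3.2. Upper bounds for errors

**Theorem 3.1.** Under Assumption 1, there is $c\ge1$, depending only on $K$, with the following property. Let $T\ge1$, $2d\le s\le d^2$ and $N\ge cd\log d$. For every drift $A$ there is an event $Q$ with $\mathbb P_A(Q)\ge1-e^{-N/c}$ such that the following hold.

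(i) If $A\in\mathcal A(s)$, then
$$\mathbb E_A\big[\|\hat A-A\|_2^2\,1_Q\big]\le \frac{c\,s\Lambda}{NT}.$$

(ii) If $A\in\mathcal A_-(s)$ and $T\ge d\log d$, then
$$\mathbb E_A\big[\|\check A-A\|_2^2\,1_Q\big]\le \frac{c\,d^2}{NT}.$$

(iii) If $\|A\|_0\le s$ and $\max_j\|Ae_j\|_2\le L$, then
$$\mathbb E_A\big[\|\mathcal T_s(\check A)-A\|_2^2\,1_Q\big]\le \frac{c\,(1+L)\,s\log(ed^2/s)}{NT}.$$

The constant depends on neither $\|A\|_{\rm op}$ nor $\Sigma$. By part (iii), the usual sparse rate survives when the bound on the operator norm is relaxed to a bound on each column. The next theorem shows that it does not survive the further relaxation to a bound on each entry.

### 3.3. Lower bounds for errors

**Theorem 3.2.** There are universal constants $d_0$ and $c>0$ such that the following holds. Let $d\ge d_0$, $2d\le s\le d^2$, $N\ge1$ and $T\ge1$, and put $N_*=N(T+\|\Sigma\|_{\rm op})$. Then
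$$\inf_{A^*}\sup_{A\in\mathcal A(s)}\mathbb P_A\Big(\|A^*-A\|_2^2\ge c\,s\Big(1\wedge\frac\Lambda{N_*}\Big)\Big)\ge\frac12,$$
$$\inf_{A^*}\sup_{A\in\mathcal A_-(s)}\mathbb P_A\Big(\|A^*-A\|_2^2\ge c\,(s\wedge d^{3/2})\Big(1\wedge\frac\Lambda{N_*}\Big)\Big)\ge\frac12,$$
where the infima range over all estimators. The second bound remains true if all eigenvalues are required to have real part at most $-1/2$.

We call $\psi$ the *minimax rate* over a class if two conditions hold for some $c$ depending only on $K$:

- Every estimator has a worst-case probability of at least $1/2$ of a squared Frobenius error at least $\psi/c$.
- Some estimator, uniformly over the class and for every $\epsilon\in(0,1)$, has squared Frobenius error at most $c\psi/\epsilon$ with probability at least $1-\epsilon-e^{-N/c}$.

The two theorems and Markov's inequality give the following.

**Corollary 3.3.** Suppose that Assumption 1 holds, $\|\Sigma\|_{\rm op}\le1$, $T\ge1$, $d\ge d_0$ and $N\ge cd\log d$. The minimax rates are as follows.

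| Class | Range | Rate |
|---|---|---|
| $\mathcal A(s)$ | $2d\le s\le d^2$ | $s\Lambda/(NT)$ |
| $\mathcal A_-(s)$ | $2d\le s\le d^{3/2}$ | $s\Lambda/(NT)$ |
| $\mathcal A_-(s)$ | $d^{3/2}\le s\le d^2$ and $T\ge d\log d$ | $d^2/(NT)$ |

Any other fixed bound on $\|\Sigma\|_{\rm op}$ changes only the constant in the lower bound.

*Remark 1.* The second bound of Theorem 3.2 also holds for one stationary path, with $N_*=T$, once $T$ is large enough in terms of $d$ and $s$. The same loss therefore occurs in the ergodic model. See the end of Appendix B.2.

## 4. Concluding remarks

For $N\gtrsim d\log d$, bounded columns suffice for the rate $s\log(ed^2/s)/(NT)$, while bounded entries give exactly $s\Lambda/(NT)$. We leave three questions open.

(i) Our estimator uses $s$. We have not shown that the rate can be attained adaptively, or by Lasso or Slope.

(ii) The upper bounds do not cover $N\ll d\log d$.

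(iii) For stable matrices with $s\gg d^{3/2}$ and $T\ll d\log d$, our upper and lower bounds do not match.

## Appendix A. Proofs of preliminary results

Define
$$G_t=\int_0^te^{uA}e^{uA^\top}du,\qquad G=G_{1/2},\qquad C=\frac1T\,\mathbb E\int_0^Tx_1(t)x_1(t)^\top dt.$$
Since $\mathbb E[x_1(t)x_1(t)^\top]\succeq G_t$ and $G_t$ increases with $t$,
$$C\succeq\tfrac12G_{T/2}\succeq\tfrac12G\succ0.\tag{2}$$

### A.1. Moment bounds for the pilot estimator

**Lemma A.1.** Suppose that Assumption 1 holds and $N\ge cd\log d$ for a sufficiently large $c$. For every $A$ there is an event $Q$, determined by batch $0$, with $\mathbb P_A(Q)\ge1-e^{-N/c}$ and the following properties. On $Q$ we have $\frac45C\preceq\hat C_0\preceq\frac65C$. Moreover, on $Q$ and conditionally on batch $0$,
$$\|e_i^\top(\check A-A)w\|_{L^p}^2\le\frac{cp}{NT}\,w^\top C^{-1}w\qquad(1\le i\le d,\ w\in\mathbb R^d,\ 2\le p\le8d).$$

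*Proof.* Put $\bar C_b=C^{-1/2}\hat C_bC^{-1/2}$ and $\bar M_b=\sqrt T(Y_b-A\hat C_b)C^{-1/2}$. Fix a unit vector $v$.

The variable $\zeta(t)=v^\top C^{-1/2}x_1(t)$ is a linear functional of $\xi_1$ plus an independent centred Gaussian variable. Hence $\|\zeta(t)\|_{\psi_2}\le c\|\zeta(t)\|_{L^2}$. The variable $V=T^{-1}\int_0^T\zeta(t)^2dt$ has mean $1$, so Minkowski's inequality gives $\|V\|_{L^p}\le cp$ for all $p\ge1$.

The martingale $T^{-1/2}\int_0^T\zeta\,dw_1^{(i)}$ has quadratic variation $V$. The probability that its modulus exceeds $t$ is therefore at most $2e^{-t/2}+\mathbb P(V>t)$. Thus both this martingale and $V$ are subexponential, with norms depending only on $K$.

The condition on $N$ makes every $n_b/d$ as large as we wish. Bernstein's inequality, polarisation and a $1/4$-net of the sphere (Vershynin, 2018, Sections 2.8 and 4.4) give, for unit vectors $u,v$ and $2\le p\le8d$,
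$$\|u^\top(\bar C_b-I)v\|_{L^p}+\|e_i^\top\bar M_bv\|_{L^p}\le c\sqrt{p/n_b},\tag{3}$$
$$\big\|\|\bar C_b-I\|_{\rm op}\big\|_{L^p}+\big\|\|e_i^\top\bar M_b\|_2\big\|_{L^p}\le c\sqrt{d/n_b}\le\tfrac15.\tag{4}$$
They also show that the event
$$Q=\Big\{\|\bar C_0-I\|_{\rm op}\le\tfrac15,\ \max_i\|e_i^\top\bar M_0\|_2\le1\Big\}$$
has probability at least $1-e^{-N/c}$.

Condition on batch $0$ and suppose that $Q$ occurs. Then $P=\bar C_0^{-1}$ satisfies $\|P\|_{\rm op}\le5/4$ and $\|I-P\|_{\rm op}\le1/4$. The row vectors $z_b=\sqrt T\,e_i^\top(\check A_b-A)C^{1/2}$ obey
$$z_0=e_i^\top\bar M_0P,\qquad z_b=z_{b-1}(I-P)+\big[e_i^\top\bar M_b-z_{b-1}(\bar C_b-I)\big]P,$$
and $z_{b-1}$ is independent of batch $b$.

By (4), $\alpha_b=\big\|\|z_b\|_2\big\|_{L^p}$ satisfies $\alpha_b\le\alpha_{b-1}/2+1/4$. Since $\alpha_0\le5/4$, we have $\alpha_b\le5/4$ for all $b$. By (3), $\beta_b=\sup_{\|v\|_2=1}\|z_bv\|_{L^p}$ then satisfies $\beta_b\le\beta_{b-1}/4+c\sqrt{p/n_b}$. Therefore
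$$\beta_{\bar b}\le\tfrac54\,4^{-\bar b}+c\sqrt{p/N}\sum_{j\ge0}4^{-j}(j+1)\le c\sqrt{p/N}.$$
Apply this in the direction of $C^{-1/2}w$. ∎

### A.2. Thresholding

**Lemma A.2.** If $\|A\|_0\le s$, then $\|\mathcal T_s(A+Z)-A\|_2\le2\|Z\|_{(2s)}$ for every matrix $Z$. Suppose now that $Z$ is random and $\|Z^{(i,j)}\|_{L^p}^2\le p\gamma_j$ for all $i,j$ and $2\le p\le8d$.

(a) If $\max_j\gamma_j\le\gamma$, then $\mathbb E\|Z\|_{(2s)}^2\le c\gamma s\log(ed^2/s)$.

(b) If $\sum_{j\le m}\gamma_j^\sharp\le\gamma k^{1/3}m^{2/3}$ for every integer $m\in[k,d]$, then $\mathbb E\|Z\|_{(2s)}^2\le c\gamma s$.

*Proof.* Let $S$ be the union of the supports of $A$ and $\mathcal T_s(A+Z)$. The latter matrix is a best $s$-sparse approximation of the restriction of $A+Z$ to $S$, so it is at least as close to that restriction as $A$ is. The triangle inequality gives the first claim.

Next, sum all entries in the $\lfloor k\rfloor$ columns with the largest $\gamma_j$, and apply Hölder's and Jensen's inequalities to the other columns. This gives
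$$\mathbb E\|Z\|_{(2s)}^2\le2d\sum_{j\le k}\gamma_j^\sharp+2ps\Big(\frac1k\sum_{j>k}(\gamma_j^\sharp)^{p/2}\Big)^{2/p}.$$
For (a), take $p=2\log(ed/k)$. For (b), take $p=8$, use $m=\lceil k\rceil$ in the first sum, and use $\gamma_j^\sharp\le\gamma(k/j)^{1/3}$ in the second. ∎

### A.3. Bounds on the inverse Gramian

This subsection is deterministic, and its constants are universal.

**Lemma A.3.** For every $A$ and every unit vector $w$, we have $w^\top G^{-1}w\le4(2+\|Aw\|_2)$.

*Proof.* Let $\tau=(2+\|Aw\|_2)^{-1}\le1/2$. Integrating the derivative of $(1-u/\tau)v^\top e^{uA}w$ gives
$$v^\top w=\int_0^\tau\big\langle e^{uA^\top}v,\ \tau^{-1}w-(1-u/\tau)Aw\big\rangle\,du.$$
By the Cauchy–Schwarz inequality, $(v^\top w)^2\le4\tau^{-1}v^\top Gv$. Take $v=G^{-1}w$. ∎

For the rest of this subsection, fix $A\in\mathcal A(s)$. Lemma A.3 and $\|A\|_2^2\le s$ show that any index set $J$ of size $m$ satisfies
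$$\sum_{j\in J}(G^{-1})^{(j,j)}\le12\sqrt{ms}=12\sqrt\ell\,(k/m)^{1/6}\,\Lambda k^{1/3}m^{2/3}.\tag{5}$$
Our aim is to remove the factor $\sqrt\ell\,(k/m)^{1/6}$ after a small regularisation of $G$.

Let $\delta_i$ be the maximum of $1$, the number of non-zero entries in row $i$, and the number in column $i$. Then $\sum_i\delta_i\le3s$. Define the set of *hubs* and the regulariser by
$$H=\{i:\delta_i\ge d^{3/4}\},\qquad\Gamma=d^{-7/16}I_{H^c}.$$
By Lemma A.3,
$$(G^{-1})^{(j,j)}\le12d^{3/8}\qquad(j\notin H).\tag{6}$$

If $A$ were bipartite with all hubs on one side, weights $\eta$ on that side and $\eta^{-1}$ on the other would give $DAD=A$. The next lemma is an approximate version that holds for every $A\in\mathcal A(s)$.

**Lemma A.4.** Let $0<\omega_0\le\Lambda$. There are a number $\eta\ge2^{\ell/32}$ and a diagonal matrix $D$ with entries in $[\eta^{-1},\eta]$, equal to $\eta$ on $H$, such that each of $DAD$ and $D^{-1}AD^{-1}$ can be written as $F+E$ with
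$$\|F\|_2^2\le cs\Lambda/\omega_0,\qquad\|E\|_{\rm op}\le\omega_0/4.$$

*Proof.* (Step i) We construct the weights. Let $t_i=\log_k(\delta_i/\omega_0)$ and $\mu(t)=\#\{i:t_i\ge t\}$. Then
$$\int_{\mathbb R}\mu(t)k^t\,dt\le\frac{3s}{\omega_0\log k}.$$
With $\tau=24s/(\omega_0\log d)$, the set $\{t:\mu(t)k^t>\tau\}$ therefore has measure at most $\ell/8$. Define
$$\mathcal G=\{t\in[-\ell/4,\ell/4]:\ \mu(t)k^t\le\tau,\ \mu(-t)k^{-t}\le\tau\},\qquad\phi(t)=\int_0^t1_{\mathcal G}(u)\,du.$$
The function $\phi$ is odd, non-decreasing and $1$-Lipschitz. Hence
$$\phi(t)+\phi(t')\ \text{ lies between }0\text{ and }t+t'.\tag{7}$$
Its maximum $\phi^*=\phi(\ell/4)$ belongs to $[\ell/8,\ell/4]$.

Set $\phi_i=\phi(t_i)$, $D^{(i,i)}=2^{\phi_i/4}$ and $\eta=2^{\phi^*/4}$. Since $\omega_0\le\sqrt d$, every hub has $t_i\ge\ell/4$ and so has weight $\eta$. Both $DAD$ and $D^{-1}AD^{-1}$ have the same support as $A$, and their entries are bounded by $2^{|\phi_i+\phi_j|/4}$.

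(Step ii) For either matrix, let $E$ consist of the entries with $t_i+t_j\le-8$. By (7) and $k\ge2$, these entries satisfy
$$|E^{(i,j)}|\sqrt{\delta_i\delta_j}\le k^{|t_i+t_j|/4}\,\omega_0\,k^{-|t_i+t_j|/2}\le\omega_0/4.$$
The Cauchy–Schwarz inequality gives
$$\sum_{(i,j):\,A^{(i,j)}\ne0}\frac{|u_iv_j|}{\sqrt{\delta_i\delta_j}}\le\|u\|_2\|v\|_2.$$
Hence $\|E\|_{\rm op}\le\omega_0/4$.

(Step iii) Let $F$ consist of the other entries. By (7), they have $\phi_i+\phi_j>-8$. We count those for which this sum is large.

Put $\nu(a)=\#\{i:\phi_i>a\}$ and let $r>0$. The product $\nu(a)\nu(r-a)$ vanishes unless both $a$ and $r-a$ lie in $(-\phi^*,\phi^*)$. The set $\mathcal G$ is a finite union of intervals, so $\phi$ takes only finitely many values outside it. Thus, for all but finitely many such $a$, there are $t,t'\in\mathcal G$ with $\phi(t)=a$ and $\phi(t')=r-a$.

By (7) we have $t+t'\ge r$, and so $\nu(a)\nu(r-a)\le\mu(t)\mu(t')\le\tau^2k^{-r}$. It follows that
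$$\sum_{i,j}(\phi_i+\phi_j-r)_+=\int_{\mathbb R}\nu(a)\nu(r-a)\,da\le\frac\ell2\tau^2k^{-r}\le cs\rho^2k^{1-r},\qquad\rho:=\frac\Lambda{\omega_0}\ge1.$$
The last inequality uses $\log d\ge\ell\log2$ and $s/\ell=k\Lambda^2$.

Replace $r$ by $r+1$. For every integer $r\ge0$, at most $cs\min\{1,\rho^22^{-r}\}$ non-zero entries then have $\phi_i+\phi_j\ge r+2$. Consequently
$$\|F\|_2^2\le16s+cs\sum_{r\ge0}2^{r/2}\min\{1,\rho^22^{-r}\}\le cs\rho.\qquad∎$$

**Lemma A.5.** Let $\mathcal B=F+E$ be a square matrix with $\|E\|_{\rm op}\le\omega_0/4$, and let $h\ge1$. Let $r(\omega)$ be the number of singular values of $\omega I-\mathcal B$ smaller than $\omega e^{-h}/2$. Then
$$\int_{\omega_0}^\infty r(\omega)\,d\omega\le\frac{c\|F\|_2^2}{h\,\omega_0}.$$

*Proof.* It suffices to bound the integral over $[\omega_0,2\omega_0]$, since we can then replace $\omega_0$ by $2^j\omega_0$ and sum over $j\ge0$.

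For complex $|z|<2$, put
$$X(z)=2z(\omega_0I-2zE)^{-1}F,\qquad f(z)=\det(I-X(z))\,e^{\operatorname{tr}X(z)}.$$
The function $f$ is analytic and $f(0)=1$. On $|z|\le1$ we have $\|X(z)\|_2^2\le M:=16\|F\|_2^2/\omega_0^2$. If $\sigma_j$ are the singular values of $I-X(z)$, expanding $\|I-X(z)\|_2^2$ gives
$$\sum_j(\sigma_j^2-1-\log\sigma_j^2)=\|X(z)\|_2^2-2\log|f(z)|\le M-2\log|f(z)|=:\psi(z).\tag{8}$$
Each summand is non-negative. Thus $\psi\ge0$ on the closed unit disc, and $\psi(0)=M$.

By the Poisson–Jensen formula,
$$\psi(z)=\psi_0(z)+2\sum_ag(z,a),\qquad g(z,a)=\log\Big|\frac{1-\bar az}{z-a}\Big|,$$
where $\psi_0\ge0$ is harmonic and $a$ runs over the zeros of $f$ in the open unit disc.

For $|z|\le1/2$, Harnack's inequality gives $\psi_0(z)\le3\psi_0(0)$. It also gives $g(z,a)\le5g(0,a)$ when $|a|\ge3/4$. When $|a|<3/4$, the integral $\int_{1/4}^{1/2}g(z,a)\,dz$ is bounded by a universal constant, and $g(0,a)\ge\log(4/3)$. Hence
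$$\int_{1/4}^{1/2}\psi(z)\,dz\le c\psi(0)=cM.$$

For $z\in[1/4,1/2]$ and $\omega=\omega_0/(2z)$, we have $\omega I-\mathcal B=(\omega I-E)(I-X(z))$. The singular values of the first factor are at least $3\omega/4$. So at least $r(\omega)$ of the $\sigma_j$ are below $e^{-h}$, and (8) gives $(2h-1)r(\omega)\le\psi(z)$. Integrate, using $|d\omega/dz|\le8\omega_0$. ∎

**Proposition A.6.** For every $A\in\mathcal A(s)$ and every index set $J$ of size $m\ge k$,
$$\sum_{j\in J}\big((G+\Gamma)^{-1}\big)^{(j,j)}\le c\,\Lambda k^{1/3}m^{2/3}.$$

*Proof.* By (5), we may assume that $m\le k\ell^3$ and that $\ell$ exceeds a large universal constant. Set
$$\omega_0=\Lambda(k/m)^{1/3}\in[\Lambda/\ell,\Lambda],\qquad e^h=2^{\ell/64},\qquad\kappa=5\sqrt\ell\,e^h.$$
The claimed bound is $cm\omega_0$. Since $2^\ell\le d$, we have
$$d^{3/8}+\kappa^2/\omega_0+d^{7/16}\kappa^2\le c\,\omega_0.\tag{9}$$
By (6) and (9), only the indices in $J\cap H$ need attention.

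(Step i) We bound the resolvent on most directions in $\mathbb R^H$. Take $D$ and $\eta$ from Lemma A.4, and put
$$\mathcal B=\begin{pmatrix}0&DAD\\-D^{-1}AD^{-1}&0\end{pmatrix},\qquad R_\omega=(\omega^2I+A^2)^{-1}.$$
We disregard the finitely many $\omega>0$ at which $R_\omega$ does not exist. At all other $\omega>0$, the matrix $\omega I-\mathcal B$ is invertible, and the lower right block of its inverse is $\omega D^{-1}R_\omega D$.

Let $r(\omega)$ be as in Lemma A.5. Write $DAD=F+E$ as in Lemma A.4, and let $r'(\omega)$ be the number of singular values of $F$ above $\sqrt\ell\,\omega_0^{1/4}\omega^{3/4}$. Then $r'(\omega)\le\|F\|_2^2/(\ell\omega_0^{1/2}\omega^{3/2})$. The two lemmas give
$$\int_{\omega_0}^\infty(r+r')\,d\omega\le\frac{cs\Lambda}{\ell\omega_0^2}=\frac{ck\Lambda^3}{\omega_0^2}=cm\omega_0.\tag{10}$$

Let $\omega\ge\omega_0$. For $v\in\mathbb R^H$, write $y=D^{-1}R_\omega Dv$. On a subspace of $\mathbb R^H$ of codimension at most $r(\omega)+r'(\omega)$, we have both
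$$\|y\|_2\le2e^h\omega^{-2}\|v\|_2\qquad\text{and}\qquad\|DADy\|_2\le2\sqrt\ell\,\omega_0^{1/4}\omega^{3/4}\|y\|_2.$$
On that subspace, the quadratic form
$$v\longmapsto\omega^4\|y\|_2^2+\omega_0^{-1/2}\omega^{5/2}\|DADy\|_2^2$$
is at most $\kappa^2\|v\|_2^2$.

Let $\Pi_\omega$ be the spectral projection of this form on $\mathbb R^H$ for the eigenvalues at most $\kappa^2$, extended by zero to $\mathbb R^d$. It is measurable in $\omega$. By the min–max principle, $I_H-\Pi_\omega$ has rank at most $r(\omega)+r'(\omega)$.

For $v\in\mathbb R^H$ we have $Dv=\eta v$. Therefore $R_\omega v=\eta^{-1}Dy$ and $AR_\omega v=\eta^{-1}D^{-1}(DADy)$. The properties of $D$ now give
$$\|\omega R_\omega\Pi_\omega\|_{\rm op}\le\frac\kappa\omega,\qquad\|AR_\omega\Pi_\omega\|_{\rm op}\le\frac{\kappa\,\omega_0^{1/4}}{\omega^{5/4}},\qquad\|I_HAR_\omega\Pi_\omega\|_{\rm op}\le\frac{\kappa\,\omega_0^{1/4}}{\eta^2\,\omega^{5/4}}.\tag{11}$$
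For $\omega<\omega_0$, set $\Pi_\omega=0$.

(Step ii) We decompose $I_H$. Define
$$\Phi(\omega)=\int_0^{1/2}(1-2u)\cos(\omega u)e^{uA}du,$$
$$\Phi_{\cos}(\omega)=\int_0^{1/2}\cos(\omega u)e^{uA}du,\qquad\Phi_{\sin}(\omega)=\int_0^{1/2}\sin(\omega u)e^{uA}du.$$
Integration by parts gives
$$\Big(\int_0^{1/2}(1-2u)e^{-\mathrm i\omega u}e^{uA}du\Big)(\mathrm i\omega I-A)=I-2\Phi_{\cos}+2\mathrm i\Phi_{\sin}.$$
Multiply on the right by $(\mathrm i\omega I-A)^{-1}=-(\mathrm i\omega I+A)R_\omega$ and take real parts:
$$\Phi=-AR_\omega+2\Phi_{\cos}AR_\omega+2\omega\Phi_{\sin}R_\omega.$$

The function $(1-2|u|)_+e^{|u|A}$ is continuous, and $\Phi(\omega)=O(\omega^{-2})$. Fourier inversion at $u=0$ therefore gives $I=\frac2\pi\int_0^\infty\Phi\,d\omega$. Hence $I_H=W_1+W_2$, where
$$W_1=\frac2\pi\int_0^\infty\Big[\Phi\,(I_H-\Pi_\omega)+2\Phi_{\cos}AR_\omega\Pi_\omega+2\omega\Phi_{\sin}R_\omega\Pi_\omega\Big]d\omega,$$
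$$W_2=-\frac2\pi\int_{\omega_0}^\infty AR_\omega\Pi_\omega\,d\omega.$$

By Plancherel's theorem, $\int_0^\infty\|\Psi(\omega)^\top v\|_2^2\,d\omega\le\frac\pi2v^\top Gv$ for each $\Psi\in\{\Phi,\Phi_{\cos},\Phi_{\sin}\}$. The Cauchy–Schwarz inequality, (11) and (9) then yield, for all $v,w\in\mathbb R^d$,
$$(v^\top W_1w)^2\le c\,v^\top Gv\,\big(\omega_0\|w\|_2^2+w^\top Vw\big),\qquad V:=\int_{\omega_0}^\infty(I_H-\Pi_\omega)\,d\omega.\tag{12}$$
Here $V\succeq0$, and $\operatorname{tr}V\le cm\omega_0$ by (10). Since $\ell$ is large, (11) also gives
$$\|W_2\|_{\rm op}\le3\kappa,\qquad\|I_HW_2\|_{\rm op}\le3\kappa\eta^{-2}\le15\sqrt\ell\,2^{-3\ell/64}\le\tfrac12.$$

(Step iii) Let $S=(I-I_HW_2)^{-1}$, so that $\|S\|_{\rm op}\le2$. For $j\in H$, the vector $w_j=Se_j$ satisfies $w_j=e_j+I_HW_2w_j$, and so lies in $\mathbb R^H$. Thus $w_j=W_1w_j+W_2w_j$, which gives
$$e_j=W_1w_j+I_{H^c}W_2w_j.$$
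We have $(v^\top I_{H^c}W_2w_j)^2\le36\kappa^2d^{7/16}\,v^\top\Gamma v$. Together with (12) and (9), this shows that for every $v$,
$$(v^\top e_j)^2\le c\,v^\top(G+\Gamma)v\,\big(\omega_0+w_j^\top Vw_j\big).$$
Taking $v=(G+\Gamma)^{-1}e_j$, we obtain $((G+\Gamma)^{-1})^{(j,j)}\le c(\omega_0+w_j^\top Vw_j)$. Finally, sum over $j\in J\cap H$ and use $\operatorname{tr}(S^\top VS)\le4\operatorname{tr}V\le cm\omega_0$. ∎

## Appendix B. Proofs of main results

### B.1. Proofs of the upper bounds

*Proof of Theorem 3.1.* Let $Q$ be the event in Lemma A.1. We work on $Q$, with expectations conditional on batch $0$. Write $Z=\check A-A$.

(i) Suppose first that $\ell<16$. Lemma A.1, (2) and (5) show that $Z$ satisfies the hypothesis of Lemma A.2(b) with $\gamma=c\Lambda/(NT)$. This proves the claim.

Now let $\ell\ge16$. Since $\hat C_0\succeq\frac25G$, (6) implies $\hat H\subset H$. Hence $\hat\Gamma\succeq\Gamma$, and
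$$\Omega:=(\hat C_0+\hat\Gamma)^{-1}\preceq\tfrac52(G+\Gamma)^{-1}.$$
The matrix thresholded in (1) equals
$$A+Z\hat C_0\Omega+\Delta\hat\Gamma\Omega,\qquad\Delta:=\tilde A-AI_{\hat H^c}.$$
By Lemma A.2,
$$\|\hat A-A\|_2\le2\|Z\hat C_0\Omega\|_{(2s)}+2\|\Delta\|_2\|\hat\Gamma\Omega\|_{\rm op}.\tag{13}$$

For the first term, the vector $w=\hat C_0\Omega e_j$ is determined by batch $0$ and satisfies
$$w^\top C^{-1}w\le\tfrac65(\Omega\hat C_0\Omega)^{(j,j)}\le\tfrac65\Omega^{(j,j)}\le3\big((G+\Gamma)^{-1}\big)^{(j,j)}.$$
Lemma A.1, Proposition A.6 and Lemma A.2(b) give $\mathbb E\|Z\hat C_0\Omega\|_{(2s)}^2\le cs\Lambda/(NT)$.

For the second term, we have $(C^{-1})^{(j,j)}\le36d^{3/8}$ when $j\notin\hat H$. Lemmas A.1 and A.2(a), applied to $ZI_{\hat H^c}$, give
$$\mathbb E\|\Delta\|_2^2\le \frac{c\,s\,d^{3/8}\log d}{NT}.$$
Lemma A.3 gives $\|\Omega\|_{\rm op}\le c\sqrt s$. Also $\sqrt s\le d^{17/32}$, because $\ell\ge16$. Therefore
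$$\|\hat\Gamma\Omega\|_{\rm op}^2= d^{-7/16}\|\Omega\hat\Gamma\Omega\|_{\rm op}\le d^{-7/16}\|\Omega\|_{\rm op}\le cd^{3/32}.$$
The second term of (13) thus has mean square at most $csd^{15/32}\log d/(NT)\le cs\Lambda/(NT)$.

(ii) From $\frac{d}{dt}G_t=AG_t+G_tA^\top+I$ we get
$$\frac{d}{dt}\log\det G_t=2\operatorname{tr}A+\operatorname{tr}G_t^{-1}.$$
The function $\operatorname{tr}G_t^{-1}$ decreases and $\operatorname{tr}A\ge-d$. Integrating over $[1/2,T/2]$ gives
$$\frac{T-1}2\operatorname{tr}G_{T/2}^{-1}\le\log\det G_{T/2}-\log\det G+dT.$$

In a Schur form of $A$, the diagonal entries have negative real parts, and the strictly triangular part has norm at most $\|A\|_2\le d$. The Duhamel expansion in that part has at most $d$ non-zero terms. Hence (Van Loan, 1977)
$$\|e^{tA}\|_{\rm op}\le\sum_{j<d}\frac{(td)^j}{j!}\le(1+td)^d.$$
For $T\ge d\log d$, it follows that $\log\det G_{T/2}\le cd^2\log(1+Td)\le cdT$. By Lemma A.3, $-\log\det G\le d\log(8+4d)\le cdT$.

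So $\operatorname{tr}G_{T/2}^{-1}\le cd$. Lemma A.1 and (2) now give $\mathbb E\|Z\|_2^2\le cd\operatorname{tr}(C^{-1})/(NT)\le cd^2/(NT)$.

(iii) By (2) and Lemma A.3, $(C^{-1})^{(j,j)}\le8(2+L)$ for all $j$. Apply Lemmas A.1 and A.2(a). ∎

### B.2. Proof of the lower bounds

We first construct small systems that dissipate an impulse at their first coordinate, uniformly in their size. We then realise accelerated copies of them with bounded entries.

Index coordinates from $0$. For $n\ge1$, the *chain* is the matrix $B$ of the system $z'=Bz$ given by
$$z_a'=\tfrac12z_{a-1}-2z_{a+1}\quad(0\le a<n),\qquad z_n'=\tfrac12z_{n-1}-z_n,$$
where $z_{-1}=0$. The *triangle* is the matrix $B$ of the system
$$z_0'=-\tfrac12(z_1+z_2),\qquad z_1'=z_0-z_2,\qquad z_2'=z_0-z_1.$$

**Lemma B.1.** Both matrices satisfy $\|B\|_\infty\le2$ and $\int_0^\infty\|e^{tB}e_0\|_2^2\,dt\le2$. The eigenvalues of the chain have non-positive real parts.

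*Proof.* In the chain, substitute $y_a=2^az_a$. Then $y'=B_0y$, where
$$(B_0y)_a=y_{a-1}-y_{a+1}\quad(a<n),\qquad(B_0y)_n=y_{n-1}-y_n.$$
Since $B_0+B_0^\top=-2e_ne_n^\top$, the claim about the eigenvalues follows.

Let $f_0=e_0$, $f_a=e_{a-1}+e_a$ for $1\le a\le n$, and $f_{n+1}=0$. Then $B_0f_0=f_1-f_0$, and $B_0f_a=f_{a+1}-f_{a-1}$ for $1\le a\le n$. The matrix $X=\frac12\sum_{a=0}^nf_af_a^\top$ therefore satisfies
$$B_0X+XB_0^\top=-e_0e_0^\top.$$
If $y(0)=e_0$, this gives
$$\int_0^ty(u)y(u)^\top du=X-e^{tB_0}Xe^{tB_0^\top}\preceq X.$$
The diagonal of $X$ is $(1,\dots,1,\frac12)$. Hence $\int_0^\infty\|z\|_2^2\,dt\le\sum_a4^{-a}\le4/3$.

In the triangle started at $e_0$, symmetry gives $z_1=z_2$. The pair $(z_0,z_1)$ then solves $y'=B_0y$ with $n=1$, so the integral is at most $1+\frac12+\frac12$. ∎

Let $q$ be the largest power of $4$ not exceeding $d/(36\ell)$. Let $m_0$ be the largest power of $2$ not exceeding $k$. For $d\ge d_0$,
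$$q\ge4,\qquad\sqrt q\ge\Lambda/12,\qquad\sqrt q\ge d^{1/3},\qquad m_0\ge2\vee(k/2)\ge\sqrt k.$$

**Lemma B.2.** Let $d\ge d_0$, and let $m$ be either $m_0\wedge\sqrt q$ or $m_0\wedge q$. There is a $d\times d$ matrix $A^\circ$ with the following properties.

(a) The matrix $A^\circ+\frac12I$ has at most $s/4$ non-zero entries. They have modulus at most $1/2$ and lie in the first $4q$ rows and columns.

(b) For every $v$ supported on the first $m$ coordinates,
$$\int_0^\infty\|e^{t(A^\circ)^\top}v\|_2^2\,dt\le\frac{8\|v\|_2^2}{\sqrt q}.$$

(c) If $m\le\sqrt q$, all eigenvalues of $A^\circ$ have real part at most $-1/2$.

*Proof.* For a power of two $g$, let $\mathsf H_g$ be the orthogonal Sylvester–Hadamard matrix, whose entries are $\pm g^{-1/2}$. Let $u_g=g^{-1/2}(1,\dots,1)^\top\in\mathbb R^g$.

We choose $B$ from Lemma B.1, and matrices $U_a=O_a\otimes u_{g_a}$ with $O_a$ orthogonal of order $m$ and $U_0=I_m$. They will satisfy
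$$B^{(a,b)}\ne0\quad\Longrightarrow\quad\text{all entries of }U_aU_b^\top\text{ lie in }\{0,\pm q^{-1/2}\}.\tag{14}$$
In addition, $\|B\|_0\le9\ell$, and the $U_a$ will have at most $4q$ rows in total.

(Case $m\le\sqrt q$.) Take the chain with $n=2\lceil\log\sqrt q/\log m\rceil$, and the group sizes
$$g_{2j}=m^j\wedge\sqrt q\quad(0\le j\le n/2),\qquad g_{2j-1}=q/g_{2j}\quad(1\le j\le n/2).$$
Put $h_a=q/(g_{a-1}g_a)$. Then $h_{2j}=1$ and $h_{2j-1}=g_{2j}/g_{2j-2}$, so each $h_a$ is a power of two dividing $m$. Define
$$O_0=I_m,\qquad O_a=(I_{m/h_a}\otimes\mathsf H_{h_a})O_{a-1}.$$
The non-zero entries of $U_aU_{a-1}^\top$ have modulus $(h_ag_ag_{a-1})^{-1/2}=q^{-1/2}$. Those of $U_nU_n^\top$ equal $1/g_n=q^{-1/2}$. Thus (14) holds.

The total number of rows is $m\sum_ag_a\le m(2\sqrt q+2q/m)\le4q$. Either $m=\sqrt q$ and $n=2$, or $m=m_0\ge\sqrt k$ and $n\le2(\ell+1)$. In both cases $\|B\|_0=2n+1\le9\ell$.

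(Case $\sqrt q<m\le q$.) Take the triangle, with $g_1=g_2=g:=q/m$. Write $m^2/q=4^p$, so that $m=4^pg$. Using the standard real mutually unbiased bases of $\mathbb R^4$, set
$$O_1=\mathsf H_g\otimes\mathsf H_4^{\otimes p},\qquad O_2=\mathsf H_g\otimes\big(\mathsf H_4\operatorname{diag}(-1,1,1,1)\big)^{\otimes p},$$
where $\otimes p$ denotes the $p$-th Kronecker power. The entries of $U_1$ and $U_2$ have modulus $(mg)^{-1/2}=q^{-1/2}$.

Also $O_2O_1^\top=I_g\otimes(I_4-2u_4u_4^\top)^{\otimes p}$, whose non-zero entries have modulus $2^{-p}$. Those of $U_2U_1^\top$ therefore have modulus $2^{-p}/g=q^{-1/2}$. So (14) holds again. Here $\|B\|_0=6$, and there are $m+2q\le4q$ rows.

In either case, let $U$ be the block diagonal matrix of the $U_a$, padded below with zero rows so that it has $d$ rows. Then $U^\top U=I$. Define
$$A^\circ=-\tfrac12I+\tfrac{\sqrt q}4\,U(B^\top\otimes I_m)U^\top.$$
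Each block in (14) has squared Frobenius norm $m$, and hence exactly $mq$ non-zero entries. Since $9\ell mq\le s/4$ and $\|B\|_\infty\le2$, we obtain (a).

A vector supported on the first $m$ coordinates has the form $U(e_0\otimes v)$ with $v\in\mathbb R^m$, and
$$e^{t(A^\circ)^\top}U(e_0\otimes v)=e^{-t/2}\,U\big(e^{t\sqrt qB/4}e_0\otimes v\big).$$
Lemma B.1 gives (b). Every eigenvalue of $A^\circ+\frac12I$ is either zero or $\sqrt q/4$ times an eigenvalue of $B$, which gives (c). ∎

*Proof of Theorem 3.2.* Take $m=m_0\wedge q$ for the first bound and $m=m_0\wedge\sqrt q$ for the second.

If $m_0\le\sqrt q$, then $md\ge s/2$ for both choices. Otherwise $k>d^{1/3}$, so $\ell\le3$ and $q\ge d/432$. In all cases, therefore, $md\ge cs$ for the first choice, and $md\ge c(s\wedge d^{3/2})$ for the second.

Let $d_1=\lfloor d/4\rfloor$. Let $\Theta$ be the set of $d\times d$ matrices with entries in $\{0,1\}$ that are supported on the last $d_1$ rows and the first $m$ columns. Define
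$$A_\theta=A^\circ+\varepsilon\theta\quad(\theta\in\Theta),\qquad\varepsilon^2=1\wedge\frac{\sqrt q}{1024N_*}.$$
Since $4q\le d/9$, the last $d_1$ coordinates are disjoint from the first $4q$. Thus $\|A_\theta\|_\infty\le1$ and
$$\|A_\theta\|_0\le d+s/4+md_1\le s.$$
The matrix $A_\theta$ is block lower triangular and has the same eigenvalues as $A^\circ$. So it belongs to the required class.

Let $v$ be supported on the first $m$ coordinates. By the block structure, $e^{tA_\theta^\top}v=e^{t(A^\circ)^\top}v$. The solution formula and Lemma B.2(b) give
$$\mathbb E_{A_\theta}\int_0^T\langle v,x_1(t)\rangle^2dt\le(\|\Sigma\|_{\rm op}+T)\int_0^\infty\|e^{tA_\theta^\top}v\|_2^2\,dt\le\frac{8(\|\Sigma\|_{\rm op}+T)}{\sqrt q}\|v\|_2^2.$$
Apply this to the rows of $\theta-\theta'$. By Girsanov's theorem, the Kullback–Leibler divergence satisfies
$$\mathrm{KL}(\mathbb P_{A_\theta}\|\mathbb P_{A_{\theta'}})=\frac{N\varepsilon^2}2\,\mathbb E_{A_\theta}\int_0^T\|(\theta-\theta')x_1(t)\|_2^2\,dt\le\frac{4N_*\varepsilon^2md_1}{\sqrt q}\le\frac{md_1}{256}.$$

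The Varshamov–Gilbert lemma (Tsybakov, 2009, Lemma 2.9) provides at least $2^{md_1/8}$ elements of $\Theta$ at pairwise Hamming distance at least $md_1/8$. By Fano's inequality, any test between them has maximal error probability at least
$$1-\frac{md_1/256+\log2}{(md_1/8)\log2}\ge\frac12$$
for $d\ge d_0$.

The corresponding matrices are separated by at least $\varepsilon^2md_1/8$ in squared Frobenius norm. Hence every estimator has, under one of them, squared error at least $\varepsilon^2md_1/32$ with probability at least $1/2$. The bounds on $md$ and $\sqrt q\ge\Lambda/12$ complete the proof. ∎

*Proof of Remark 1.* Use the stable hypotheses above with $N=1$ and $N_*=T$. The stationary variance of $\langle v,x_1(t)\rangle$ equals the integral in Lemma B.2(b), so the Girsanov term obeys the same bound. The only additional term is the divergence between the two Gaussian invariant laws. For fixed $d$ and $s$ it tends to zero as $T\to\infty$, because $\varepsilon\to0$ and the invariant covariance is positive definite and continuous in a stable drift. Fano's inequality then applies as before. ∎
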